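\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\Ch}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sign}

\title{Irrelevant Forecast Errors and Price Caps:\\Algorithms and Hardness for Battery Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

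\begin{abstract}\noindent
Decision-focused learning is meant to tolerate model errors that leave the best decision unchanged. We study what this tolerance costs in computation. A battery trades over $H$ blocks between a price floor and a cap, with the floor high enough for linear dispatch to be exact. Suppose that expected prices are linear in $n$ features apart from an unobserved daily level, which multiplies all profits by a common factor between $1/2$ and $3/2$. Then the best policy can be learned to normalized regret $\eps$ in polynomial time. If such expected prices are clipped at the cap, learning becomes at least as hard as learning parity with noise (LPN), already for one fixed battery and on instances where a linear forecast is still optimal. We then let every trading margin differ from a linear function by an arbitrary factor in $[1/\kappa,1]$, which may change with the day and with the trade. For every feature distribution and any noise within the price limits, repeated polynomial regression and projection learn the best policy in time $(n\kappa/\eps)^{O(\sqrt\kappa\log(H/\eps))}$. Neither $\sqrt\kappa$ nor $\log(1/\eps)$ can be lowered to a smaller power unless LPN in dimension $L$ can be solved in time $2^{L^{1-\Omega(1)}}$. Finally, for each $\kappa>1$ there is one such distribution on which every convex loss is minimized over linear models by a constant forecast, whenever it has a minimizer, and constant forecasts have positive regret.
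\end{abstract}

\section{Introduction}\label{sec:intro}
The case for decision-focused learning (DFL) is that a forecasting model may be wrong about prices and still right about decisions \citep{elmachtoub}. \citet{mp} examine the simplest such error in battery arbitrage, the daily price level. The schedule hardly depends on it, yet it becomes costly once the forecast is clipped to a price cap. In their main holdout test, none of five DFL variants beats an average of statistical forecasts. These findings concern particular losses and training runs, and they raise two questions about all methods. Which irrelevant errors can an efficient method overcome? Can a cap turn an error that is easy to overcome into one that defeats every efficient method?

To state the answers, let $J(\pi,z)$ be the profit of schedule $z$ at prices $\pi\in\mathbb R^H$, let $\eta$ be the round-trip efficiency, and let $w$ be the cost of cycling one purchased MWh. A common price shift is only nearly irrelevant when $\eta<1$, but a slightly tilted shift is exactly irrelevant:
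\begin{equation}\label{eq:level}
J\big(\pi+\lambda\rho(\pi),z\big)=\big(1+(1-\eta)\lambda\big)J(\pi,z),\qquad \rho(\pi)=(1-\eta)\pi+w\1 .
\end{equation}
We call $\lambda$ the \emph{level}. For $\eta=1$ it is an ordinary common shift. A much larger family of irrelevant errors comes from the \emph{margins}, which are the profits from moving a trade between two blocks or from adding one cycle. The signs of the margins determine the best schedule, so their sizes may be misstated at no cost.

We find that these errors fall into three computational regimes. In the table, $n$ is the number of features and $\eps$ is the normalized regret against the best policy that uses them. The battery is fixed, and the last column gives the dimension of an instance of learning parity with noise (LPN) that any learner would solve. The best known algorithm for LPN in dimension $L$ takes time $2^{O(L/\log L)}$ \citep{bkw}.

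\begin{center}\small
\begin{tabular}{lll}\toprule
Error of the linear model & Time that suffices & LPN dimension\\\midrule
Unknown level & $\poly(n,1/\eps)$ & --\\
Each margin off by at most a fixed factor $\kappa>1$ & $(n/\eps)^{O(\log(1/\eps))}$ & $\Omega(\log(1/\eps)\log n)$\\
Unknown level, then clipped at the cap & $(n/\eps)^{O(\eps^{-1/2}\log(1/\eps))}$ & $\Omega(\eps^{-2/9}\log n)$\\
\bottomrule
\end{tabular}
\end{center}

All entries assume that the floor is high enough for linear dispatch to be exact, and levels satisfy $|(1-\eta)\lambda|\le1/2$. The last upper bound also assumes that clipping only shrinks margins, as it does in the hard instances. The lower bounds are for a battery that starts the day empty (Assumption~\ref{ass:battery}) and for sufficiently many features. No upper bound restricts the distribution of the features, or of the noise within the price limits.

The upper bound in the middle row rests on a one-dimensional fact. Suppose that the forecast of a margin is $\mu>0$, and that the true margin lies between $\phi/\kappa$ and $\phi$ for a linear function $\phi$ of the features. The forecast is then too high wherever $\phi<\mu$ and too low wherever $\phi>\kappa\mu$. An odd Chebyshev polynomial in $\phi/\mu$ is bounded between these two values, has the sign of the residual outside them, and is exponentially large where $\phi<0$, which is where the decision is wrong. If residuals are uncorrelated with such polynomials, wrong decisions cost exponentially little. A cap removes the second half of this argument, because two blocks that both sit at the cap have no spread, however large $\phi$ is.

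\subsection{Related literature}\label{sec:lit}
Guarantees for convex losses in predict-then-optimize bound regret through the distance to the best unrestricted predictor, or assume a correct model for the conditional mean \citep{elmachtoub,liu,honguyen,hu,wan}. They do not make regret vanish when a fixed model is misspecified. \citet{huang} and \citet{bennouna} construct nonconvex losses that are consistent under misspecification, and the latter also analyze stationary points. Our concern is the running time as a function of $n$ and $\eps$. Theorem~\ref{thm:cap} shows that no method can be polynomial in both on all instances unless LPN is easy.

The closest mathematical work concerns halfspaces with Massart noise. For arbitrary feature distributions, \citet{dgt} and \citet{ckmy} give efficient algorithms whose error matches an upper bound on the noise, which may depend on the margin. This error can be far above the Bayes error. Reaching the Bayes error is hard for statistical queries \citep{ckmy} and under lattice assumptions \citep{dkmr}. For Gaussian features, \citet{dkktz} reach it with dimension dependence $n^{O(\log(1/\eps))}$ and prove matching statistical-query bounds. We borrow their idea of testing labels against a polynomial of known sign, and use a two-sided bound on the margin in place of the Gaussian assumption. One-sided uses of Chebyshev polynomials appear in \citet{kanade}. \citet{isotron} learn an unknown monotone link that is the same for all observations, whereas our distortion may differ at every point. \citet{kkms} reduce LPN to agnostic learning of halfspaces, where no halfspace need be Bayes optimal.

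Our algorithm is a residual-correction loop of the type used for multicalibration \citep{hebert,globus} and decision calibration \citep{zhao}. The encoding in our reduction is a form of secret sharing \citep{shamir}.

\subsection{Contributions}\label{sec:contrib}
The correction loop and the flow decomposition of a schedule are standard. Our contribution is a choice of regressions that forces the loop to the best policy, together with lower bounds for the same models.

Theorem~\ref{thm:cap} answers the question about caps. An unknown level can be overcome in polynomial time, but after clipping the same error encodes LPN, even if at most two blocks are clipped. Theorem~\ref{thm:main} is the main algorithmic result. It learns the best policy in quasi-polynomial time when each margin is right only up to an arbitrary bounded factor. To our knowledge, no distribution-free guarantee of this kind was known even for a single binary decision. Theorem~\ref{thm:lower} shows that each factor in its exponent is needed, given the hardness of LPN. Theorem~\ref{thm:convex} shows, without any complexity assumption, that minimizing a convex loss over a linear model fails in both of the harder regimes, whatever post-processing follows.

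Section~\ref{sec:model} sets out the battery and the error models, Section~\ref{sec:theory} states the results, and Section~\ref{sec:impl} discusses their scope. All proofs are in the electronic companion.

\section{Battery dispatch, margins and model error}\label{sec:model}
We use the battery of \citet{mp}. A day has $H$ blocks of length $\Delta$. Prices lie in $\B=[\underline p,\bar p]^H$, in units for which $\bar p-\underline p=1$, and $\Pi_\B$ clips each coordinate to these limits. The set $\F$ consists of the schedules $z=(c,d,s)$ with
\[
s_t=s_{t-1}+\Delta(\eta_cc_t-d_t/\eta_d),\quad c_t\in[0,\bar c],\quad d_t\in[0,\bar d],\quad c_td_t=0,\quad s_t\in[0,B],\quad s_0=s_H=\bar s .
\]
With unit costs $\omega_b$ and $\omega_s$ for buying and selling,
\[
J(\pi,z)=\Delta\sum_t\big[(\pi_t-\omega_s)d_t-(\pi_t+\omega_b)c_t\big],\qquad \Pi^\star(\pi)=\max_{z\in\F}J(\pi,z).
\]
Put $\eta=\eta_c\eta_d\in(0,1]$ and $w=\omega_b+\eta\omega_s$. Throughout we assume
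\begin{equation}\label{eq:floor}
(1-\eta)\underline p+w>0 .
\end{equation}
This is the condition of \citet[Lemma 1]{mp} under which the constraint $c_td_t=0$ can be dropped at all prices in $\B$.

Days are independent draws of $(x,p)$, where $x\in\mathbb R^n$ has $x_1=1$ and $p\in\B$. Write $\nu(x)=\E[p\mid x]$. The regret of a policy $\hat z$ is
\[
\Reg(\hat z)=\E\big[\Pi^\star(\nu(x))-J(\nu(x),\hat z(x))\big].
\]
This is the reducible term in \citet[Proposition 2]{mp}. For a forecast $f$, $\Reg(f)$ is the regret of a policy that is optimal at $f(x)$, with any rule for ties. We measure it against the volume $\Lambda=H\Delta(\bar c+\bar d/\eta)$.

\textbf{Margins.} Consider the $2H$ effective prices $\pi_t+\omega_b$ and $\eta(\pi_t-\omega_s)$. A \emph{margin} is half the difference of two of them. Let $\M$ be the set of margins that vanish somewhere in $\B$, so $|\M|\le4H^2$. Each $m\in\M$ is affine, its gradient $\nabla m$ has $\ell_1$ norm at most 1, and $|m|\le1$ on $\B$. We write $y_-=\max\{-y,0\}$.

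\begin{lemma}[Level and margins]\label{lem:margin}
Identity \eqref{eq:level} holds for all $\pi$, $\lambda$ and $z\in\F$. If $\pi,v\in\B$ and $\hat z$ is optimal at $v$, then
\begin{equation}\label{eq:margin}
\Pi^\star(\pi)-J(\pi,\hat z)\le\Lambda\max_{m\in\M}\ m(\pi)_-\,\1\{m(v)\ge0\}.
\end{equation}
\end{lemma}

The margins do not depend on the capacity, the power limits or the initial charge. A forecast that gets their signs right therefore serves batteries of every size.

\begin{definition}[Level models]\label{def:level}
Let $W\in\mathbb R^{H\times n}$ be unknown, and let $\lambda$ be an unobserved scalar with $|(1-\eta)\lambda|\le1/2$ and any joint law with $x$. The \emph{free-level model} and the \emph{capped-level model} are, respectively,
\[
\E[p\mid x,\lambda]=Wx+\lambda\rho(Wx)\qquad\text{and}\qquad \E[p\mid x,\lambda]=\Pi_\B\big(Wx+\lambda\rho(Wx)\big).
\]
\end{definition}

The second model describes a market in which a linear shape, moved to the correct level and then clipped, would be a perfect forecast of the mean. Only the level is missing.

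\begin{assumption}[Margins are right up to a factor]\label{ass:margin}
There are $\kappa\in[1,\infty]$, $\zeta\ge0$ and $R\ge1$ such that, for each $m\in\M$, almost surely
\[
m(\nu(x))=a_m(x)\big(\phi_m(x)+\xi_m(x)\big),\qquad 1/\kappa\le a_m(x)\le1,\quad|\xi_m(x)|\le\zeta,\quad|\phi_m(x)|\le R,
\]
where $\phi_m$ is linear and $a_m,\xi_m$ are arbitrary measurable functions.
\end{assumption}

The upper limit on $a_m$ is a normalization, since $\phi_m$ can be rescaled. For finite $\kappa$ one may always take $R=\kappa+\zeta$. A correct linear model has $\kappa=1$ and $\zeta=0$, and the free-level model has $\kappa=3$ and $\zeta=0$. An untilted common shift of size at most $h$ is covered by $\zeta=(1-\eta)h/2$.

A richer example is a supply curve that changes from day to day. Let $\nu_t(x)=\Gamma_x((Wx)_t)$, where $Wx$ is a bounded net load and $\Gamma_x$ is any curve with slopes in $[1/\kappa,1]$. Every spread $\nu_s-\nu_t$ then satisfies Assumption~\ref{ass:margin}, and curves with a flat part, such as a cap, have $\kappa=\infty$. For a flexible load that buys a fixed amount of energy, two schedules differ by transfers between pairs of blocks, so spreads are the only margins needed in \eqref{eq:margin}. For a battery, the assumption also restricts the cycle margins.

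The lower bounds need only one battery. The following conditions hold for the base battery of \citet{mp}.

\begin{assumption}[Battery for the lower bounds]\label{ass:battery}
The parameters are fixed rational numbers with $H\ge3$, $\bar s=0$, $B>0$, $\bar c=\bar d>0$ and $\eta\bar p-\underline p>w$. The last condition says that buying at the floor and selling at the cap is profitable.
\end{assumption}

\section{Learning the best policy from a misspecified model}\label{sec:theory}
Section~\ref{sec:alg} gives the procedure behind both upper bounds. Section~\ref{sec:cap} treats the level, Sections~\ref{sec:main} and~\ref{sec:lower} treat distorted margins, and Section~\ref{sec:convex} treats convex losses.

\subsection{Correction and projection}\label{sec:alg}
A \emph{test} consists of a direction $e\in\mathbb R^H$ with $\|e\|_1\le1$ and at most $D$ regressors $\Phi_j(x,v)$, defined for $v\in\B$. The regressors are evaluated at the current forecast, $v=f(x)$, so they change as the forecast improves.

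\begin{algorithm}[ht]
\caption{Correction and projection}\label{alg:main}
\begin{algorithmic}[1]
\Require a forecast $f$ with values in $\B$; $S$ tests; a tolerance $\tau\in(0,1)$; a batch size $N$
\For{at most $1+H/\tau^2$ rounds}
\State Draw $N$ new days.
\For{each test}
\State Regress $r=e^\top(p-f(x))$ on the $\Phi_j(x,f(x))$ by least squares.
\State Let $g$ be the fitted function, truncated to $[-1,1]$.
\If{the batch mean of $r^2-(r-g(x))^2$ is at least $2\tau^2$}
\State Set $f\gets\Pi_\B(f+ge)$ and begin the next round.
\EndIf
\EndFor
\State If no test led to an update, stop.
\EndFor
\State \Return $f$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[What the loop guarantees]\label{prop:loop}
Let $N\ge C\tau^{-4}\big(D+\log(SH/(\tau\delta))\big)$ for a suitable absolute constant $C$. With probability at least $1-\delta$, the output $f$ has mean squared error no larger than that of the input, and
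\begin{equation}\label{eq:orth}
\big|\E\big[e^\top(\nu(x)-f(x))\,h(x)\big]\big|\le2\tau\|h\|_\infty
\end{equation}
for every test and every $h$ in the span of its regressors $\Phi_j(x,f(x))$. Here $\|h\|_\infty$ is the essential supremum.
\end{proposition}

Running times in the upper bounds count arithmetic operations. They also bound the number of days used and the cost of evaluating the output.

\subsection{The level, before and after the cap}\label{sec:cap}
In LPN of dimension $L$, one receives independent pairs $(a,\chi)$ with $a$ uniform in $\mathbb F_2^L$. Either $\chi$ is a uniform sign independent of $a$, or it equals $(-1)^{\langle a,s\rangle}$ flipped with probability $1/4$, for one uniformly drawn secret $s$. The task is to decide which, with probability at least $2/3$ in each case.

\begin{definition}[Hardness]\label{def:hard}
A \emph{learner with accuracy $\eps$ and time $\mathcal T$} for a class of distributions runs in time $\mathcal T$ and returns a policy that can be evaluated in time $\mathcal T$. For every distribution in the class, this policy has regret at most $\Lambda\eps$ with probability at least $9/10$. The class is \emph{$r$-hard at accuracy $\eps$} if, for every $n\ge Cr^4$, such a learner for $n$ features yields an algorithm for LPN in every dimension $L\le\frac14r\log_2n$, with time $\poly(\mathcal T,n,1/\eps)$.
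\end{definition}

A learner may use any model, loss and post-processing. In the lower bounds, $c$ and $C$ are positive constants that depend only on the battery unless we say otherwise.

\begin{theorem}[A cap makes the level computationally hard]\label{thm:cap}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item In the free-level model, for $\eps,\delta\in(0,1/2)$, Algorithm~\ref{alg:main} with suitable tests returns a forecast with $\Reg(f)\le\Lambda\eps$ with probability at least $1-\delta$, in time $\poly(n,H,1/\eps,\log(1/\delta))$.
\item Under Assumption~\ref{ass:battery}, the capped-level model is $c\,\eps^{-2/9}$-hard at every sufficiently small accuracy $\eps$. In particular, a learner with time $\poly(n,1/\eps)$ would solve LPN in polynomial time.
\item Part (ii) holds on instances in which at most two blocks are clipped, a linear forecast has zero regret, and Assumption~\ref{ass:margin} holds with $\kappa=\infty$, $\zeta=0$ and $R=1$. The level can be confined to any fixed interval around zero, with $c$ depending on the interval.
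\end{enumerate}
\end{theorem}

In the hard instances, the only choice is which of two peak blocks to sell in. On a day with a high level both are at the cap, and on other days the linear model ranks them correctly. Knowing the level would therefore not improve the schedule. But the level decides how often the spread is seen, and its dependence on the features can cancel the low-degree correlations between features and prices. The obstacle is purely computational. The best policy is a halfspace rule between two schedules, so maximizing empirical profit over such rules would succeed with $O(n/\eps^2)$ days.

\subsection{Margins that are right up to a factor}\label{sec:main}
\begin{theorem}[Learning under distorted margins]\label{thm:main}
Let Assumption~\ref{ass:margin} hold with known $\kappa,\zeta,R$, and let $\eps,\delta\in(0,1/2)$. Put
\[
\gamma=2\zeta+\eps/2,\qquad A=1+R/\gamma,\qquad K=\min\{\kappa,A\},
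\]
and let $k$ be the least odd integer with $k\ge\sqrt K\log_2(12|\M|/\eps)$. Run Algorithm~\ref{alg:main} with $\tau=(6A)^{-k}$ and one test for each $m\in\M$, with direction $\nabla m$ and regressors
\begin{equation}\label{eq:tests}
\1\{m(v)\ge0\}\ \frac{x^\alpha}{(m(v)+\gamma)^{|\alpha|}},\qquad|\alpha|\le k .
\end{equation}
With probability at least $1-\delta$, the output satisfies
\[
\Reg(f)\le\Lambda(3\zeta+\eps)
\]
for all capacities, power limits and initial charges at once. It takes values in $\B$ and has mean squared error no larger than that of the input. The time is
\[
(nR/\eps)^{O(k)}\poly(H,\log(1/\delta)),\qquad k=O\Big(\sqrt{\min\{\kappa,R/\eps\}}\ \log(|\M|/\eps)\Big).
\]
The same holds for any decision problem that satisfies \eqref{eq:margin} for a finite family $\M$ of affine functions with $\|\nabla m\|_1\le1$.
\end{theorem}

Because the factors $a_m$ are arbitrary, the conditional mean cannot be estimated at any uniform rate under Assumption~\ref{ass:margin} with $\kappa>1$. When $\zeta=0$ the best policy can nevertheless be learned, in quasi-polynomial time for fixed $\kappa$. The input may be any statistical forecast, and projection is part of every update, so no further clipping is needed before dispatch.

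For $\kappa=\infty$ the exponent is of order $\sqrt{R/\eps}\,\log(H/\eps)$. By Theorem~\ref{thm:cap}(iii), this case includes the hard capped instances, so the upper and lower bounds for it both have a power of $1/\eps$ in the exponent.

\subsection{Both factors in the exponent are needed}\label{sec:lower}
\begin{theorem}[Lower bounds for distorted margins]\label{thm:lower}
Under Assumption~\ref{ass:battery}, consider the distributions that satisfy Assumption~\ref{ass:margin} with a finite $\kappa$ and $\zeta=0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For each $\kappa>1$, this class is $c\log(1/\eps)$-hard at every sufficiently small accuracy $\eps$. The constants may depend on $\kappa$.
\item For all sufficiently large $\kappa$, it is $c\sqrt\kappa$-hard at accuracy $\eps=c\,\kappa^{-5/4}$.
\end{enumerate}
Both statements hold on instances in which no price reaches a limit and a linear forecast has zero regret.
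\end{theorem}

Take $n=\lceil1/\eps\rceil$ in (i), so that $L$ is of order $\log^2(1/\eps)$. A polynomial-time learner for margins that are right to within one percent would then solve LPN in time $2^{O(\sqrt L)}$. Replacing $\log(1/\eps)$ in the exponent of Theorem~\ref{thm:main} by any smaller power of it would give time $2^{L^{1-\Omega(1)}}$. By (ii) with $n$ of order $\kappa^2$, so would replacing $\sqrt\kappa$ by a smaller power of $\kappa$.

\subsection{Convex losses}\label{sec:convex}
\begin{theorem}[One distribution defeats every convex loss]\label{thm:convex}
Let Assumption~\ref{ass:battery} hold, and let $k\ge1$ and $\kappa>1$. There is a finitely supported distribution with features $x=(1,X)$ that satisfies Assumption~\ref{ass:margin} with this $\kappa$ and $\zeta=0$, and has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A linear forecast has zero regret, while every constant policy has regret at least $c\exp(-4k/\sqrt{\kappa-1})$. Here $c$ also depends on $\min\{\kappa,2\}$.
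\item For every real-valued loss $\mathcal L(u,p)$ that is convex in $u$, of any output dimension, and every polynomial map $F$ of degree at most $k$,
\[
\E\,\mathcal L(F(X),p)\ge\E\,\mathcal L(\E F(X),p).
\]
If $\mathcal L$ is strictly convex, the inequality is strict unless $F(X)$ is almost surely constant.
\end{enumerate}
There is also a capped-level distribution with properties (i) and (ii), with the regret bound $c/k^2$.
\end{theorem}

The case $k=1$ covers linear models trained with least squares, SPO+ or the perturbed Fenchel--Young loss \citep{berthet}, evaluated before projection. Once a squared-error term is added, every population minimizer is constant. Any later transformation of the forecast then gives a constant schedule. \citet{dgt} prove a related limitation of convex losses in classification. For general $k$, the theorem shows that the degrees used in Theorem~\ref{thm:main} are needed by such methods. The product $\sqrt\kappa\log(1/\eps)$ is necessary for finite $\kappa\ge2$, and $\eps^{-1/2}$ is necessary under a cap, up to constant factors.

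\section{Implications and limitations}\label{sec:impl}
\subsection{Implications}
That a model contains a forecast with zero regret is not enough reason to expect DFL to find one. The cost depends on how far the sizes of the margins are distorted, although the decision depends only on their signs. The ratio $\kappa$ measures this distortion, and a binding cap can make it infinite.

\citet{mp} trace the harm in their data to the operator's choice to clip forecasts. Theorem~\ref{thm:cap} identifies a second effect of a cap, which acts through the training data and remains if the operator never clips. Theorems~\ref{thm:main} and~\ref{thm:convex} suggest a use for a good statistical forecast. It can be corrected by regressions that depend on its own margins, with no loss of accuracy, in settings where no choice of convex loss would rescue a linear model.

\subsection{Limitations}
These are worst-case results for independent days. We do not claim that the hard instances resemble any real market, and we report no experiments. The degree and sample size in Theorem~\ref{thm:main} are too large to use as stated, and its output is not a linear model.

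Assumption~\ref{ass:margin} constrains all margins, including those that a given battery rarely uses. Clipping can reverse the sign of a cycle margin, and we give no upper bound for capped distributions that violate the assumption in this way. Under a cap, a gap remains between the exponents $\eps^{-2/9}$ and $\eps^{-1/2}$. For general learners, Theorem~\ref{thm:lower} treats the two factors of the exponent separately. The computational lower bounds are conditional on LPN, and Theorem~\ref{thm:convex} does not cover losses that become nonconvex through projection.

\section{Conclusion}\label{sec:conc}
Errors that leave a battery's best schedule unchanged differ greatly in what they cost to overcome. An unknown level costs polynomial time. A bounded distortion of the margins costs quasi-polynomial time for every feature distribution, and neither factor in the exponent can be lowered to a smaller power without much faster algorithms for LPN. An unknown level followed by a cap is at least as hard as LPN itself. It remains open to find the exact exponent under a cap, and to obtain a similar algorithm for problems with exponentially many margins.

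\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic companion}\end{center}

\section{Proofs of the upper bounds}
\textbf{Proof of Lemma~\ref{lem:margin}.} Let $q=d-c$ and $T=\Delta\sum_tc_t$. Since $s_0=s_H$, we have $\Delta\sum_td_t=\eta T$. Hence $J(\pi,z)=\Delta\pi^\top q-wT$ and $\Delta\1^\top q=-(1-\eta)T$. It follows that $\Delta\rho(\pi)^\top q=(1-\eta)J(\pi,z)$, which is \eqref{eq:level}.

For \eqref{eq:margin}, drop the constraint $c_td_t=0$. Lowering $c_t$ by $h>0$ and $d_t$ by $\eta h$ leaves the stored energy unchanged and raises the profit at $v$ by $\Delta h\rho(v)_t$, which is positive by \eqref{eq:floor}. So $\hat z$ is also optimal at $v$ in the relaxed problem.

Represent a schedule as a flow on the nodes $0,1,\dots,H$. An arc $0\to t$ carries $\Delta c_t$ at unit cost $\pi_t+\omega_b$. An arc $t\to0$ carries $\Delta d_t/\eta$ at unit revenue $\eta(\pi_t-\omega_s)$. For $1\le t<H$, an arc $t\to t+1$ carries $s_t/\eta_c$ at no cost.

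Let $z^\star$ be optimal at $\pi$. The difference $z^\star-\hat z$ is a circulation. It is therefore a sum of simple cycles with weights $\beta_i>0$, each of which changes every arc it uses in the same direction as $z^\star-\hat z$ does \citep[Chapter 3]{amo}. The graph without node 0 is a path, so each cycle uses exactly two arcs at node 0. Cycle $i$ thus changes the profit by $-2\beta_im_i(\pi)$ for a margin $m_i$, and
\[
\sum_i2\beta_i=\Delta\sum_t\big(|c_t^\star-\hat c_t|+|d_t^\star-\hat d_t|/\eta\big)\le\Lambda .
\]
Adding any one of the cycles to $\hat z$ is feasible in the relaxed problem, so $m_i(v)\ge0$. If $m_i\notin\M$, then $m_i>0$ throughout $\B$. Summing the profit changes gives \eqref{eq:margin}. \hfill$\square$

\medskip
\textbf{Proof of Proposition~\ref{prop:loop}.} Fix a round and a test, and condition on the earlier rounds. Write $G(g)=\E[2rg-g^2]$, and let $\hat G$ be the corresponding batch mean. Note that $|r|\le1$.

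We use a standard uniform law. The truncations to $[-1,1]$ of a $D$-dimensional space of functions form a VC-subgraph class of index $O(D)$, so their Rademacher complexity is $O(\sqrt{D/N})$ under every distribution \citep[Sections 2.6 and 2.14]{vw}. The map $g\mapsto2rg-g^2$ is bounded and 4-Lipschitz on $[-1,1]$. Contraction, the bounded-differences inequality and a union bound show that, with probability at least $1-\delta$, $|\hat G-G|\le\tau^2$ for all truncated functions, tests and rounds. We work on this event.

An update has $G(g)\ge\tau^2$. Since $p\in\B$ and $\|e\|_2\le1$,
\[
\|p-\Pi_\B(f+ge)\|_2^2\le\|p-f-ge\|_2^2\le\|p-f\|_2^2-(2rg-g^2).
\]
So each update lowers $\E\|p-f\|_2^2\in[0,H]$ by at least $\tau^2$. The mean squared error never rises, and the last round makes no update.

In that round, let $h$ be in the span with $\|h\|_\infty\le1$. Least squares maximizes $\hat G$ over the span, and truncation cannot lower $\hat G$ because $|r|\le1$. Hence $\hat G(\pm\tau h)<2\tau^2$. The functions $\pm\tau h$ agree almost surely with their truncations, so
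\[
\pm2\tau\E[rh]-\tau^2\le G(\pm\tau h)\le3\tau^2 .
\]
As $\E[r\mid x]=e^\top(\nu-f)$, this gives \eqref{eq:orth}. \hfill$\square$

\smallskip
Rounding $g$ to a multiple of $\tau^2/8$ in each update changes $G(g)$ by at most $\tau^2/2$. The proof then works with twice as many rounds, so for rational inputs the precision needed does not grow from round to round.

\medskip
\textbf{Proof of Theorem~\ref{thm:cap}(i).} By \eqref{eq:floor}, $\rho(v)$ has positive coordinates for every $v\in\B$. Let $P(v)$ be the orthogonal projection onto $\rho(v)^\perp$. For each block $t$, use the test whose direction is the unit vector $e_t$ and whose $Hn+1$ regressors are $(P(v)v)_t$ and the products $P(v)_{tj}x_i$.

Put $u=Wx$, $\bar\lambda=\E[\lambda\mid x]$ and $b=1/(1+(1-\eta)\bar\lambda)\in[2/3,2]$. Then $\nu=u+\bar\lambda\rho(u)$, which gives $\rho(u)=b\rho(\nu)$. Since $\rho(\nu)=\rho(f)+(1-\eta)(\nu-f)$,
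\[
u-f=\nu-f-\bar\lambda b\rho(\nu)=b(\nu-f)-\bar\lambda b\rho(f).
\]
With $P=P(f(x))$, we get $P(u-f)=bP(\nu-f)$. Coordinate $t$ of the left side lies in the span of test $t$, and the right side shows that it is bounded by $2\sqrt H$. Summing \eqref{eq:orth} over $t$ gives
\[
\tfrac23\E\|P(\nu-f)\|_2^2\le\E\big[(\nu-f)^\top P(u-f)\big]\le4\tau H^{3/2}.
\]
Take $\tau=\eps^2/(6H^{3/2})$, so that $\E\|P(\nu-f)\|_2\le\eps$.

The vector $\nu'=\nu-P(\nu-f)$ equals $f+\lambda'\rho(f)$ with $\lambda'=(\nu-f)^\top\rho(f)/\|\rho(f)\|_2^2$, and
\[
1+(1-\eta)\lambda'=\frac{\rho(\nu)^\top\rho(f)}{\|\rho(f)\|_2^2}>0 .
\]
By \eqref{eq:level}, a schedule $\hat z$ that is optimal at $f$ is optimal at $\nu'$. If $z^\star$ is optimal at $\nu$, then
\[
J(\nu,z^\star)-J(\nu,\hat z)\le\Delta(\nu-\nu')^\top(q^\star-\hat q)\le\Lambda\|P(\nu-f)\|_2 .
\]
Taking expectations gives the regret bound. All parameters of the algorithm are polynomial. \hfill$\square$

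\medskip
\textbf{Proof of Theorem~\ref{thm:main}.} Assume the conclusions of Proposition~\ref{prop:loop}, and fix $m\in\M$. Write
\[
\mu=m(f(x)),\qquad M=m(\nu(x)),\qquad\tilde\phi=\phi_m+\xi_m,
\]
so that $M=a_m\tilde\phi$ and $|M-\mu|\le1$. On the event $\{\mu\ge0\}$, put $Y=(\phi_m+\gamma)/(\mu+\gamma)$. Then $|Y|\le A$.

Let $\Ch_k$ be the Chebyshev polynomial of degree $k$, and define
\[
h(x)=\1\{\mu\ge0\}\ \Ch_k\Big(\frac{4Y-4K-1}{4K-1}\Big).
\]
The argument of $\Ch_k$ maps $Y\in[1/2,2K]$ onto $[-1,1]$. Because $x_1=1$, the function $\phi_m+\gamma$ is linear in $x$, so $h$ is in the span of \eqref{eq:tests}. The argument is at most $\frac43A+\frac53\le3A$ in absolute value, and $|\Ch_k(y)|\le(2\max\{1,|y|\})^k$. Hence $\|h\|_\infty\le1/\tau$, and \eqref{eq:orth} gives
\begin{equation}\label{eq:two}
\E[(M-\mu)h]\le2 .
\end{equation}

We now bound $(M-\mu)h$ from below on $\{\mu\ge0\}$, using $|\xi_m|\le\gamma/2$.
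\begin{itemize}[leftmargin=1.2em]
\item If $1/2\le Y\le2K$, then $|h|\le1$ and the product is at least $-1$.
\item If $Y>2K$, then $K<A$, so $K=\kappa$. Here $\tilde\phi>2\kappa(\mu+\gamma)-3\gamma/2>\kappa\mu$, and thus $M>\mu$. Since $h\ge1$, the product is nonnegative.
\item If $Y<1/2$, then $\tilde\phi<\mu/2$, so $M\le\max\{\tilde\phi,0\}\le\mu$. Since $k$ is odd, $h\le-1$, and the product is nonnegative.
\end{itemize}
If $Y\le0$, more is true. Then $\tilde\phi<0$, so $\mu-M\ge M_-$. The argument of $\Ch_k$ is at most $-1-1/(2K)$, and $\Ch_k(1+y)\ge\frac12(1+\sqrt{2y})^k$ for $y\ge0$. Therefore
\[
-h\ge\tfrac12\big(1+K^{-1/2}\big)^k\ge2^{k/\sqrt K-1}.
\]
Inserting these bounds in \eqref{eq:two} gives
\[
\E\big[M_-\1\{\mu\ge0,\ Y\le0\}\big]\le6\cdot2^{-k/\sqrt K}\le\frac{\eps}{2|\M|}.
\]
If $\mu\ge0$ and $Y>0$, then $\phi_m>-\gamma$, so $M_-\le\gamma+\zeta$. The maximum in \eqref{eq:margin} is therefore at most $\gamma+\zeta$ plus the sum over $m$ of $M_-\1\{\mu\ge0,Y\le0\}$. Hence
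\[
\Reg(f)\le\Lambda(\gamma+\zeta+\eps/2)=\Lambda(3\zeta+\eps).
\]
The algorithm does not use $B$, $\bar c$, $\bar d$ or $\bar s$, and the proof uses the decision problem only through \eqref{eq:margin}. The time bound follows from $D\le(n+1)^k$, $S=|\M|\le2^k$ and $1/\tau\le(18R/\eps)^k$. \hfill$\square$

\section{Proofs of the lower bounds}
Assumption~\ref{ass:battery} holds throughout this section. We first turn a scalar signal into prices, and then hide such a signal in LPN examples.

A \emph{$\kappa$-pattern} is a distribution of $x$ together with a linear function $\phi$ and a function $\psi$ such that, almost surely,
\[
\phi\ne0,\qquad1\le\psi/\phi\le\kappa,\qquad|\psi|\le1,
\]
and $\E\psi\ge0$. In particular $|\phi|\le1$. Given two laws $P_+$ and $P_-$ on $\B$, a pattern \emph{induces} a law of $(x,p)$: draw $x$, then a sign $y$ with mean $\psi(x)$, and then $p\sim P_y$. Let
\[
V=\E\,\Pi^\star(\nu(x))-\Pi^\star(\E p),
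\]
which is the regret of the best constant policy.

\begin{lemma}[From patterns to prices]\label{lem:embed}
For each $\kappa>1$ and each statement below, there are finitely supported laws $P_\pm$ for which the statement holds for every $\kappa$-pattern.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The induced law satisfies Assumption~\ref{ass:margin} with this $\kappa$ and $\zeta=0$, no price reaches a limit, and $V=c\,\E\psi_-$. Here $c$ also depends on $\min\{\kappa,2\}$.
\item The induced law belongs to the capped-level model, has the properties in Theorem~\ref{thm:cap}(iii), and has $V=c\,\E\psi_-/\kappa$.
\end{enumerate}
In both cases a linear forecast has zero regret.
\end{lemma}

\textbf{Proof.} \emph{A tie between two blocks.} By \eqref{eq:floor} and Assumption~\ref{ass:battery}, $\underline p<\eta\bar p-w<\bar p$. Choose $p^\circ$ with
\[
p^\circ_{H-1}=p^\circ_H=\bar p,\qquad p^\circ_{H-2}\in(\underline p,\eta\bar p-w),\qquad p^\circ_t\in(\eta\bar p-w,\bar p)\quad(t\le H-3).
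\]
A schedule that starts and ends empty splits into purchases paired with later sales. Buying in block $s$ and selling in block $t$ earns $\eta\pi_t-\pi_s-w$ per MWh bought. For $\pi\in\B$ near $p^\circ$, this is negative unless $s=H-2$, and positive in that case. At most $Q=\min\{\Delta\bar c,B/\eta_c\}$ can be bought in block $H-2$, and all of it can be sold in one block. So, on a neighborhood $\mathcal U$ of $p^\circ$ in $\B$,
\begin{equation}\label{eq:kink}
\Pi^\star(\pi)=Q\big(\eta\max\{\pi_{H-1},\pi_H\}-\pi_{H-2}-w\big).
\end{equation}
When $\pi_{H-1}\ne\pi_H$, the only optimal schedule sells everything in the dearer block.

Put $e^\pm=e_{H-1}\pm e_H$. In both constructions, $P_\pm$ will have means $p^\bullet\pm\beta e^-$, where $\beta>0$, the last two coordinates of $p^\bullet$ are equal, and the segment between the means lies in $\mathcal U$. Then $\nu=p^\bullet+\beta\psi e^-$, and \eqref{eq:kink} gives
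\begin{equation}\label{eq:value}
V=\eta Q\beta\,(\E|\psi|-\E\psi)=2\eta Q\beta\,\E\psi_- .
\end{equation}
The linear forecast $p^\bullet+\beta\phi e^-$ has zero regret, because $\phi$ and $\psi$ have the same sign.

By \eqref{eq:floor} and the choice of $p^\circ$, every margin is of one of three kinds.
\begin{itemize}[leftmargin=1.2em]
\item It involves neither of the last two blocks. Then $m(\nu)$ is constant, and we let $\phi_m$ be that constant.
\item It is a multiple of $\pi_{H-1}-\pi_H$. Then we take $\phi_m=\kappa\beta(\nabla m^\top e^-)\phi$ and $a_m=\psi/(\kappa\phi)\in[1/\kappa,1]$.
\item It is nonzero at $p^\circ$. We shrink $\mathcal U$ so that it keeps its sign there, and let $\phi_m$ be its value of largest modulus on the segment.
\end{itemize}
So Assumption~\ref{ass:margin} holds with factor $\infty$, $\zeta=0$ and $R=\max\{1,\kappa\beta\}$.

\emph{Part (a).} Shrink $\mathcal U$ further, so that margins of the third kind vary by a factor of at most $\min\{\kappa,2\}$ on it. For a small $\beta$, take $p^\bullet=p^\circ-2\beta e^+$, and let $P_\pm$ be point masses. All $a_m$ now lie in $[1/\kappa,1]$, and \eqref{eq:value} gives the claim.

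\emph{Part (b).} Let $\bar\rho=(1-\eta)\bar p+w$, and write $\rho(p^\circ)=\rho^\circ+\bar\rho e^+$. The vector $\rho^\circ$ is nonzero and vanishes in the last two blocks. For a small $\delta_0\in(0,1/8]$ that does not depend on $\kappa$, the tetrahedron
\[
\Sigma=\big\{p^\circ+\alpha_0\rho^\circ-\bar\rho(\alpha_1e_{H-1}+\alpha_2e_H):\ \alpha_1,\alpha_2\ge0,\ |\alpha_0|+\alpha_1+\alpha_2\le6\delta_0\big\}
\]
lies in $\mathcal U$. Each point of $\Sigma$ is the mean of exactly one law on its four vertices.

Define $Wx=p^\circ+\delta_0\bar\rho\,\phi(x)e^-$, so that
\[
Wx+\lambda\rho(Wx)=p^\circ+\lambda\rho^\circ+\bar\rho\big[\lambda e^++(1+(1-\eta)\lambda)\delta_0\phi\,e^-\big].
\]
Put
\[
\vartheta(x)=\frac{\psi}{4\kappa\phi}+\frac{(1-\eta)\delta_0}{2\kappa}\in\Big[\frac1{4\kappa},\frac12\Big],\qquad
\lambda_1=\frac{\delta_0}{2\kappa\vartheta},\qquad\lambda_2=\frac{2\delta_0}{1-\vartheta}.
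\]
Given $x$, let $\lambda=-\lambda_1$ with probability $\vartheta$, and let $\lambda=\lambda_2$ otherwise. Since $\vartheta|\phi|\le1/(2\kappa)$, we have
\[
\delta_0|\phi|\le\lambda_1\le2\delta_0,\qquad2\delta_0\le\lambda_2\le4\delta_0 .
\]
Thus $|\lambda|\le4\delta_0\le1/2$.

At $\lambda=-\lambda_1$, the vector $Wx+\lambda\rho(Wx)$ lies in $\Sigma$, with $\alpha_0=-\lambda_1$ and $\alpha_1+\alpha_2=2\lambda_1$, and nothing is clipped. At $\lambda=\lambda_2$, its last two coordinates are at least $\bar p+\bar\rho(2\delta_0-\frac32\delta_0)>\bar p$, and its projection is $p^\circ+\lambda_2\rho^\circ\in\Sigma$. Given $(x,\lambda)$, let $p$ be the random vertex of $\Sigma$ whose mean is the projected vector. This is a capped-level law in which only the last two blocks are ever clipped.

To average over $\lambda$, use
\[
\vartheta\lambda_1=\frac{\delta_0}{2\kappa},\qquad(1-\vartheta)\lambda_2=2\delta_0,\qquad\vartheta\big(1-(1-\eta)\lambda_1\big)\phi=\frac{\psi}{4\kappa}.
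\]
The result is $\nu=p^\bullet+\beta\psi e^-$ with
\[
\beta=\frac{\delta_0\bar\rho}{4\kappa},\qquad p^\bullet=p^\circ+\Big(2\delta_0-\frac{\delta_0}{2\kappa}\Big)\rho^\circ-2\beta e^+ .
\]
Both points $p^\bullet\pm\beta e^-$ lie in $\Sigma$. Let $P_\pm$ be the laws on the vertices with these means. Given $x$, the induced law of $p$ and the capped-level law are both supported on the vertices and have the same mean, so they coincide. Finally, $\kappa\beta\le1$ for small $\delta_0$, and \eqref{eq:value} gives $V$. \hfill$\square$

\medskip
For a function on $\{-1,1\}^\ell$, write its Fourier expansion as $\psi(\sigma)=\sum_U\hat\psi(U)\prod_{j\in U}\sigma_j$. Expectations over $\sigma$ are uniform.

\begin{lemma}[From LPN to patterns]\label{lem:lpn}
Let $1\le r\le\ell$. Let $\phi$ and $\psi$ be symmetric functions on $\{-1,1\}^\ell$ with rational values computable in time $\poly(\ell)$. Suppose that $\phi$ has degree at most 2, that $1\le\psi/\phi\le\kappa$, and that
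\[
\hat\psi(\emptyset)\ge0,\qquad\hat\psi(U)=0\ \text{ for }0<|U|<r,\qquad\sum_U|\hat\psi(U)|\le\tfrac12 .
\]
Fix either construction in Lemma~\ref{lem:embed}, and let $V$ be given by its formula. If $\Lambda\eps\le V/2$ and $n\ge(20\ell)^4$, then a learner with accuracy $\eps$ and time $\mathcal T$ for the induced laws solves LPN in every dimension $L\le\frac14r\log_2n$, in time $\poly(\mathcal T,n,1/\eps)$.
\end{lemma}

\textbf{Proof.} Let $b$ be the largest integer with $(\ell2^b+1)^2\le n$. Then $2^b\ge\sqrt n/(4\ell)\ge\max\{100\ell,n^{1/4}\}$, so $rb\ge L$. By appending uniform coordinates and a uniform secret of our own, we may assume that the LPN dimension is $rb$.

\emph{Features.} Let $\mathbb K$ be the field with $2^b$ elements, and identify $\mathbb F_2^{rb}$ with $\mathbb K^r$. For distinct $\theta_1,\dots,\theta_\ell\in\mathbb K$, put $v_j=(1,\theta_j,\dots,\theta_j^{r-1})$. Any $r$ of these vectors span $\mathbb K^r$. A tuple $(a_1,\dots,a_\ell)\in\mathbb K^\ell$ is encoded by the vector $x$ consisting of the constant 1, the indicators $\1\{a_j=\theta\}$ for $\theta\in\mathbb K$, and their pairwise products, padded with zeros to length $n$.

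For a secret $s$, let $\sigma_j=(-1)^{\langle a_jv_j,s\rangle}$. Since $\sigma_j$ is a function of $a_j$ alone, $\phi(\sigma)$ is linear in $x$. For each $j$, the character $a_j\mapsto\sigma_j$ is trivial with probability $2^{-b}$ over $s$. So, with probability at least $99/100$, none is trivial, and a uniform tuple gives a uniform $\sigma$. We then have a $\kappa$-pattern with the given value of $\E\psi_-$.

\emph{Simulating a day.} Choose one of the following cases. The stated probabilities sum to at most 1.
\begin{itemize}[leftmargin=1.2em]
\item With probability $2|\hat\psi(U)|$, for each $U\ne\emptyset$, draw an LPN example $(a,\chi)$. Choose a uniform tuple subject to $\sum_{j\in U}a_jv_j=a$, and put $y=\chi\sgn\hat\psi(U)$.
\item With probability $\hat\psi(\emptyset)$, choose a uniform tuple and put $y=1$.
\item Otherwise, choose a uniform tuple and an independent uniform sign $y$.
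\end{itemize}
Then draw $p\sim P_y$. The laws $P_\pm$ can be taken to be rational, so all this takes polynomial time, up to a negligible sampling error.

In the first case $|U|\ge r$, so the map from tuples to $\sum_{j\in U}a_jv_j$ is onto. As $a$ is uniform, the tuple is uniform. It is therefore independent of the case chosen. If the examples are noisy parities, then $(-1)^{\langle a,s\rangle}=\prod_{j\in U}\sigma_j$, and
\[
\E[y\mid x]=\hat\psi(\emptyset)+\sum_{U\ne\emptyset}2\hat\psi(U)\cdot\tfrac12\prod_{j\in U}\sigma_j=\psi(\sigma).
\]
The simulated days then follow the induced law. If the labels are uniform, $y$ is independent of $x$ and has mean $\hat\psi(\emptyset)$. Apart from the exceptional secrets, $\E p$ is the same known vector in both cases.

\emph{Deciding.} Run the learner for time $\mathcal T$, and use the idle schedule wherever it fails to return a feasible schedule in time. With uniform labels, $p$ is independent of $x$, so every policy has expected profit at most $\Pi^\star(\E p)$. With noisy parities, the learned policy has expected profit at least $\Pi^\star(\E p)+V/2$ with probability at least $0.89$. Profits are bounded, so $O(V^{-2})$ further days estimate the expected profit to within $V/8$ with probability $0.99$. Comparing the estimate with $\Pi^\star(\E p)+V/4$ decides LPN. \hfill$\square$

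\medskip
\textbf{Proof of Theorem~\ref{thm:cap}(ii) and (iii).} Let $\ell$ be a positive multiple of 4, put $G=\sum_j\sigma_j$, and define
\begin{equation}\label{eq:gadget}
6\phi=\frac{G^2-2}{\ell^2},\qquad6\psi=1-\frac2{\ell^2}-\sigma_1\cdots\sigma_\ell\Big(1-\frac{G^2}{\ell^2}\Big).
\end{equation}
The sum $G$ is even, so $\phi\ne0$, and $\sigma_1\cdots\sigma_\ell=(-1)^{G/2}$. If this sign is $+1$, then $\psi=\phi$. If it is $-1$, then $4\le G^2\le(\ell-2)^2$, so $6\psi=2-(G^2+2)/\ell^2\in[1,2]$ and $6\phi\in[2/\ell^2,1]$. Hence $1\le\psi/\phi\le\ell^2$ everywhere.

The polynomial $1-G^2/\ell^2$ has degree 2, and the absolute values of its coefficients sum to at most 2. So every nonconstant term of $\psi$ has degree at least $r=\ell-2$, the constant term is positive, and $\sum_U|\hat\psi(U)|\le1/2$. The function $\psi$ is negative exactly when $G=0$, and
\[
\E\psi_-=\frac1{3\ell^2}\binom{\ell}{\ell/2}2^{-\ell}\ge\frac1{3\ell^2\sqrt{2\ell}}\ge\frac{\ell^{-5/2}}5 .
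\]
Lemma~\ref{lem:embed}(b) with $\kappa=\ell^2$ gives $V\ge c\,\ell^{-9/2}$. For small $\eps$, we can therefore choose $\ell$ of order $\eps^{-2/9}$ with $V\ge2\Lambda\eps$, and Lemma~\ref{lem:lpn} proves the hardness. Taking $n=(20\ell)^4$ makes $n$ and $1/\eps$ polynomial in the LPN dimension. The properties in (iii) come from Lemma~\ref{lem:embed}(b), in which $|\lambda|\le4\delta_0$ and $\delta_0$ may be as small as we wish. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.} (i) Choose a rational $\alpha\in(0,1/2)$ with $\big((1+\alpha)/(1-\alpha)\big)^2\le\kappa$. For odd $\ell$, put
\[
X=1+\frac2\ell\sum_j\sigma_j,\qquad h_0=(X-1)\1\{|X-1|>\alpha\}.
\]
Then $|X|\ge1/\ell$ and $|1+h_0|\ge1/\ell$, and $(1+h_0)/X$ lies between $1/(1+\alpha)$ and $1/(1-\alpha)$. Hoeffding's inequality gives $\E|h_0|\le4e^{-\alpha^2\ell/8}$, which bounds every Fourier coefficient of $h_0$.

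Let $h$ be $h_0$ with all terms of degree below $r$ removed. If $\ell$ is the least odd integer above $C_\alpha r$, for a large enough constant $C_\alpha$, then
\[
\|h-h_0\|_\infty\le4(e\ell/r)^re^{-\alpha^2\ell/8}\le\alpha/\ell .
\]
So $(1+h)/(1+h_0)\in[1-\alpha,1+\alpha]$. Define
\[
\psi=2^{-\ell-3}(1+h),\qquad\phi=2^{-\ell-3}\,\frac{1-\alpha}{1+\alpha}\,X .
\]
Then $1\le\psi/\phi\le\kappa$, $\hat\psi(\emptyset)>0$, and $\psi$ has no terms of degree $1,\dots,r-1$. Since $|1+h|\le4$, we have $\sum_U|\hat\psi(U)|\le1/2$. At $\sigma=-\1$ we have $1+h_0=-1$, so $\E\psi_-\ge2^{-2\ell-4}$. By Lemma~\ref{lem:embed}(a), we can choose $r$ of order $\log(1/\eps)$ with $V\ge2\Lambda\eps$. Lemma~\ref{lem:lpn} completes the proof.

(ii) Use \eqref{eq:gadget}, with $\ell$ the largest multiple of 4 not exceeding $\sqrt\kappa$. Lemma~\ref{lem:embed}(a) gives $V\ge c\,\kappa^{-5/4}$, and Lemma~\ref{lem:lpn} applies with $r=\ell-2$. \hfill$\square$

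\medskip
\textbf{Proof of Theorem~\ref{thm:convex}.} Put $\kappa'=(\kappa+1)/2$ and $\alpha=(\kappa-1)/(3\kappa+1)<1/3$, so that $\kappa'(1+\alpha)/(1-\alpha)=\kappa$. Let $X_0,\dots,X_k$ be the images of the points $\cos(j\pi/k)$ under the increasing affine map from $[-1,1]$ onto $[1,\kappa']$. Lagrange interpolation gives weights $b_j$ such that
\[
F(-1)=\sum_jb_jF(X_j)\qquad\text{for all polynomials $F$ of degree at most $k$.}
\]
The $b_j$ alternate in sign, as do the values $\pm1$ of the rescaled Chebyshev polynomial at the nodes. Applying the formula to that polynomial, and using $\operatorname{arccosh}(1+y)\le\sqrt{2y}$, gives
\[
Z:=\sum_j|b_j|=\Ch_k\Big(1+\frac8{\kappa-1}\Big)\in\big[1,e^{4k/\sqrt{\kappa-1}}\big].
\]

Let $X$ take the values $X_j$ and $-1$ with probabilities proportional to $|b_j|$ and $\alpha/2$. Put $h(X_j)=\alpha\sgn b_j$ and $h(-1)=-2$. The interpolation formula says that $\E[h(X)F(X)]=0$ for every $F$ of degree at most $k$. Define
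\[
\psi=\frac{1+h}2,\qquad\phi=\frac{1-\alpha}{2\kappa'}X .
\]
Since $(1+h)/X\in[(1-\alpha)/\kappa',1+\alpha]$, this is a $\kappa$-pattern. It has $\E\psi=1/2$ and
\[
\E\psi_-=\frac{\alpha}{4(Z+\alpha/2)}\ge\frac\alpha6\,e^{-4k/\sqrt{\kappa-1}} .
\]
Lemma~\ref{lem:embed}(a) now gives (i). For the capped distribution, take $\kappa=k^2+1$. Then $\alpha\ge1/7$ and $\E\psi_-\ge e^{-4}/42$, so Lemma~\ref{lem:embed}(b) gives $V\ge c/k^2$.

For (ii), in either construction and for $F$ of degree at most $k$,
\[
\E\big[F(X)\1\{y=\pm1\}\big]=\tfrac12\E\big[F(X)(1\pm\psi)\big]=\E F(X)\,\Pr(y=\pm1).
\]
Given $y$, the prices are independent of $X$. Hence $\E[F(X)\mid p]=\E F(X)$. Jensen's inequality conditional on $p$ gives the stated inequality. For a strictly convex loss, equality requires $F(X)=\E F(X)$ almost surely. \hfill$\square$

\end{document}
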